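# The most probable string of a grammar: how long can it be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consensus (most probable) string of a probabilistic finite automaton can be exponentially long. We determine how long it can be for a consistent probabilistic context-free grammar in Chomsky normal form. With $n$ nonterminals and all probabilities equal to $1/2$ or $1$, the greatest possible length is $2^{2^{2n/3\pm O(\log n)}}$ over two or more letters, and $2^{2^{n/2\pm O(\log n)}}$ over one letter. The upper bounds hold whenever the rule probabilities are at least $2^{-\mathrm{poly}(n)}$. For grammars with rational probabilities and finite expected length, the consensus string is at most exponentially long. Even then, deciding whether it contains a given letter is $\mathrm{EXP}^{\mathrm{NP}}$-complete, and so cannot be done in polynomial time.

*Keywords*: Probabilistic context-free grammars, consensus string, lower bounds.

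## 1 Introduction

An ambiguous probabilistic machine gives a string the sum of the probabilities of its parses. The best parse can be taken free of recursion. The best string, called the *consensus* string, may on the contrary be very long, since a long string can make up for poor parses by having many of them.

Sima'an [14] proved the most probable string problem to be NP-hard for grammars. Casacuberta and de la Higuera [2] did so for automata, and Lyngsø and Pedersen [12] for hidden Markov models. De la Higuera and Oncina [3] then gave algorithms, for automata and for grammars, which are polynomial in a length bound and in the inverse of a probability threshold. They built automata whose consensus string is exponentially long, and singled out the link between length and probability as a key question.

For automata, that example cannot be much improved. The length of a string of probability $p$ is polynomial in $1/p$ and in the number of states ([4]; see also [13] for hitting times). With $n$ states and probabilities at least $1/D$, the consensus string therefore has length $D^{O(n)}$. For grammars, de la Higuera, Scicluna and Nederhof [5] showed that the consensus string is computable, by an enumeration that comes with no length bound.

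In this article we find the length bound that grammars require. It is doubly exponential, and we determine its top exponent for consistent grammars in Chomsky normal form. With $n$ nonterminals and probabilities $1/2$ or $1$, the greatest length $\ell$ of a consensus string satisfies

$$\log\log\ell=\begin{cases} n/2\pm O(\log n) & \text{over one letter,}\\ 2n/3\pm O(\log n) & \text{over two or more letters.}\end{cases}$$

The fraction $2/3$ comes from a trade-off. Suppose that $r$ nonterminals generate only periodic strings. We prove that $\log\log\ell$ is essentially at most $r$, and also at most $n-r/2$. One construction meets both bounds at $r=2n/3$.

Our examples use nested critical nonterminals. Their heavy tails are known from Brázdil et al. [1], and the nesting depth is the *critical depth* of Etessami, Stewart and Yannakakis [6]. Lemmas 4 and 10 below are variants, with explicit constants, of the tail bounds in [1]. Heavy tails alone do not move the consensus string: the difficulty is to make every short string lose.

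After the definitions (Section 2), we relate length and probability in Section 3. The examples are in Section 4 and the matching upper bounds in Section 5. Section 6 deals with grammars of finite expected length, for which we raise NP-hardness to $\mathrm{EXP}^{\mathrm{NP}}$-completeness. We conclude in Section 7.

## 2 Definitions and notations

### 2.1 Strings

Logarithms are in base 2. We write $y\preceq w$ when $y$ is a prefix of $w$, and $x^\omega$ for $xxx\cdots$. A non-empty string is *primitive* if it is not a power of a shorter one. We use three classical facts [11]:

- two non-empty strings commute if and only if they are powers of the same primitive string;
- the $|x|$ rotations of a primitive string $x$ are distinct and primitive;
- (Fine and Wilf) a string of length at least $i+j$ with periods $i$ and $j$ has period $\gcd(i,j)$.

### 2.2 Probabilistic context-free grammars

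**Definition 1.** A PCFG $G$ has an alphabet $\Sigma$, a set $V$ of $n$ nonterminals, a start symbol $S$, and rules of the forms $A\to BC$ and $A\to a$. Each rule has a positive probability $P(\cdot)$, and these sum to 1 for each left-hand side. We always require *consistency*: from every nonterminal, the derivation terminates with probability 1. The grammar is *fair* if all its probabilities are $1/2$ or $1$.

Throughout, $D\ge2$ is such that every rule has probability at least $1/D$. Constants in $O(\cdot)$ are absolute. The *nodes* of a derivation tree are those labelled by nonterminals.

Let $Y_A$ be the random string derived from $A$, with distribution $Pr_A$ and support $L(A)$. A *consensus string* maximizes $Pr_S$, and $p_G$ is its probability. We set

$$f_A(\ell)=Pr_A(\Sigma^\ell),\qquad g_A(z)=\sum_\ell f_A(\ell)z^\ell,\qquad t_A=\sum_a P(A\to a).$$

The vector $g(z)$ solves the system $x=\Phi(z,x)$, where

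$$\Phi_A(z,x)=t_Az+\sum_{B,C}P(A\to BC)\,x_Bx_C .$$

Let $\mathbf J(x)$ be the Jacobian of $\Phi$ in $x$, and let $\mathbf M=\mathbf J(\mathbf 1)$.

A nonterminal is *reachable* from $A$ if it occurs in some derivation from $A$. A set of nonterminals is *closed* if it contains everything reachable from it. A *component* is a class of mutually reachable nonterminals.

A rule is *linear* if exactly one symbol on its right lies in the component of its left-hand side, and a *fork* if two do. A component is *expansive* if it has a fork. The *chain* from a node follows the child in the same component as long as linear rules are used. It ends at the first node that uses another rule.

**Property 1.** Let $A\in V$, $V'\subseteq V$ and $j=|V\setminus V'|$. There is a derivation from $A$ with fewer than $2^j$ steps that ends in a string of at most $2^j$ symbols of $\Sigma\cup V'$. In particular, $p_G\ge D^{-2^n}$.

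**Property 2.** The chain from any node has more than $n$ nodes with probability at most $1-D^{-n}$.

For the first, take a smallest derivation tree, in which no label repeats along a branch, and cut it at $V'$. For the second, a shortest chain from the node has no repeated label.

**Property 3.** If $B$ is reachable from $A$ and $Pr(Y_A\notin L)<\varepsilon$, there are strings $\alpha,\beta$ with $Pr(\alpha Y_B\beta\notin L)<\varepsilon D^{n-1}$.

Indeed, we condition on at most $n-1$ rules leading from $A$ to $B$, and fix the yields of the side branches by averaging.

**Property 4.** If $h$ is the generating function of a distribution on $\mathbb N$ and $0<s<1$, some integer has probability at least $s\,h(1-s)$.

This holds because $\sum_{\ell\ge0}(1-s)^\ell=1/s$.

### 2.3 The problems

In decision problems, probabilities are fractions written in binary. The threshold problem of [3] is the following.

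**Name:** Most probable string (MPS)
**Instance:** A PCFG $G$ and $p\ge0$
**Question:** Does some string have probability greater than $p$?

The consensus string may be too long to print, so we ask for a single bit of information about it.

**Name:** Consensus letter (CL)
**Instance:** A PCFG $G$ and a letter $a$
**Question:** Does some consensus string of $G$ contain $a$?

The class $\mathrm{EXP}^{\mathrm{NP}}$ consists of the problems solvable in time $2^{\mathrm{poly}}$ with an NP oracle. It contains NEXP.

## 3 Linking length and probability

The following lemma applies the classical area formula for analytic functions.

**Lemma 1.** For every $A$, we have $\sum_\ell \ell f_A(\ell)^2\le2^n$. Hence $f_A(\ell)\le\sqrt{2^n/\ell}$, and every consensus string $w$ satisfies $|w|\le2^n/p_G^2$. Moreover, $\mathbf M$ has spectral radius at most 1.

*Proof.* Let $0<r<1$ and $u=\mathbf 1-g(r)$, a positive vector. Since $1-g_Bg_C=g_Cu_B+g_Bu_C+u_Bu_C$, we have

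$$u_A=(\mathbf J(g(r))u)_A+t_A(1-r)+\sum_{B,C}P(A\to BC)u_Bu_C>(\mathbf J(g(r))u)_A .$$

So $\mathbf J(g(r))$ has spectral radius less than 1. Letting $r\to1$ gives the claim on $\mathbf M$.

For complex $z$ with $|z|\le r$, the entries of $\mathbf J(g(z))$ are dominated in modulus by those of $\mathbf J(g(r))$. Thus $I-\mathbf J(g(z))$ is invertible. By the implicit function theorem, near $(z,g(z))$ the solutions of $x=\Phi(z,x)$ are exactly the points of the graph of $g$.

Fix $c\in\mathbb C$. As $g_A$ is not constant, each $z$ in the open unit disc with $g_A(z)=c$ gives an isolated solution of

$$x=\Phi(z,x),\qquad x_A=c .$$

This system has $n+1$ unknowns. By Bézout's inequality [7], the number of its isolated solutions is at most the product of the degrees, hence at most $2^n$. So $g_A$ maps the unit disc into itself and takes each value at most $2^n$ times. Therefore

$$\pi\sum_\ell\ell f_A(\ell)^2=\iint_{|z|<1}|g_A'(z)|^2\le2^n\pi .\qquad\blacksquare$$

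## 4 Consensus strings of doubly exponential length

### 4.1 With one letter

Let $A_0\to a$ and, for $1\le i\le m$, let

$$A_i\to A_iA_i\ \mid\ A_{i-1}A_{i-1},$$

each rule with probability $1/2$. Let $L_i$ be the number of nodes $A_0$ in a derivation from $A_i$, and let $h_i$ be its generating function. Then $h_0(z)=z$ and $2h_i=h_i^2+h_{i-1}^2$. On $[0,1]$ this gives

$$h_i=1-\sqrt{1-h_{i-1}^2}.$$

In particular $h_i(1)=1$, so the grammar is consistent.

**Lemma 2.** For $0\le j\le m$:

(a) $Pr(L_m\le2^{2^j})\le4\cdot2^{-2^{m-j}}$;

(b) $h_m(1-4^{-2^j})\ge2\cdot4^{-2^{m-j}}$.

Moreover:

(c) if $m=2k$ with $k\ge5$, every value of $L_m$ has probability at most $2^{-2^{k-2}}$.

*Proof.* Evaluate the $h_i$ at $1-s$ and put $u_i=1-h_i$. From $u_i^2=u_{i-1}(2-u_{i-1})$ we get $\sqrt{u_{i-1}}\le u_i\le\sqrt{2u_{i-1}}$, and so

$$s^{2^{-j}}\le u_j\le2s^{2^{-j}}.$$

From $h_{i-1}^2/2\le h_i\le h_{i-1}^2$ we get

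$$2(h_j/2)^{2^{m-j}}\le h_m\le h_j^{2^{m-j}}.$$

For (a), take $s=2^{-2^j}$. Then $h_j\le1/2$, and $h_m\ge(1-s)^{1/s}Pr(L_m\le1/s)\ge\frac14Pr(L_m\le1/s)$.

For (b), take $s=4^{-2^j}$, so that $h_j\ge1/2$.

For (c), a value up to $2^{2^k}$ has probability at most $2^{2-2^k}$ by (a). A larger value has probability at most $2^{k+1/2-2^{k-1}}$ by Lemma 1. Both bounds are at most $2^{-2^{k-2}}$. ■

**Theorem 1.** For every $k\ge3$ there is a fair PCFG over one letter, with $2k+1$ nonterminals, whose consensus strings are all longer than $2^{2^{k-3}}$.

*Proof.* Take $m=2k$ and $S=A_m$. Lemma 2(b) with $j=k$ and Property 4 give $p_G\ge2^{-4\cdot2^k}$. By Lemma 2(a), a string of length at most $2^{2^{k-3}}$ has probability at most $2^{2-8\cdot2^k}$, which is smaller. ■

### 4.2 With two letters

In the above, half of the nonterminals make long strings affordable, and the other half make short strings expensive. A second letter lets us do better. We concatenate many periodic blocks. If their phases disagree, the length of each block is visible and must be paid for separately. If their phases agree the blocks merge, but we arrange for agreement to force many extra blocks.

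Fix $e\ge1$ and let $x=a^eb$. Put

$$c=\lceil\log(e+2)\rceil,\qquad k=e+c+6,\qquad m=2k,\qquad K=2^{k+6}.$$

Note that $K2^e=2^{m-c}$. The grammar has four parts.

- The nonterminals $A_0,\dots,A_m$ are as in Section 4.1, except that $A_0$ now derives $x$. We write $A$ for $A_m$.
- A nonterminal $W$ derives a uniformly random string of $\{a,b\}^e$.
- A nonterminal $T$ has the rules $T\to aTTW\mid bAW$, each with probability $1/2$.
- The start symbol derives $(AT)^K$.

By repeated doubling, $x$ and $W$ need $O(\log e)$ nonterminals and $(AT)^K$ needs $k+7$. A constant number of further nonterminals puts the rules of $T$ in normal form. The result is a fair grammar with $3k+O(\log e)=3e+O(\log e)$ nonterminals. It is consistent, because the nodes labelled $T$ form a critical binary Galton–Watson tree, which is finite with probability 1.

A *frame* is a derivation from $T$ in which everything is expanded except the occurrences of $A$. It produces a string $u_0Au_1\cdots Au_j$ with $u_i\in\{a,b\}^\star$. The frame is *clean* if every $u_i$ belongs to $x^\star$.

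**Lemma 3.** A clean frame has exactly $2^e$ occurrences of $A$. There is a clean frame of probability at least $2^{-2(e+1)2^e}$.

*Proof.* Erase the occurrences of $A$, and number the positions from 0. Each node $T$ contributes $e+1$ letters of its own, so each subtree rooted at $T$ has a multiple of $e+1$ letters. A node $T$ with $i$ proper ancestors labelled $T$ therefore starts at a position congruent to $i$ modulo $e+1$.

In a string of $x^\star$, such a position holds $a$ if $i<e$ and $b$ if $i=e$. So in a clean frame the nodes $T$ form the complete binary tree of depth $e$, with one $A$ at each of its $2^e$ leaves.

Conversely, take this tree and let each $W$ derive the letters that $x^\omega$ has at its positions. The letters then spell a string of $x^\star$ and each $A$ follows a $b$, so the frame is clean. It has fewer than $2\cdot2^e$ nodes $T$, each costing a factor $2^{-(e+1)}$. ■

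**Theorem 2.** For every $e\ge1$ there is a fair PCFG over $\{a,b\}$, with $3e+O(\log(e+1))$ nonterminals, whose consensus strings are all longer than $2^{2^{2e}}$.

*Proof.* We first exhibit a good string. Suppose that all $K$ frames are the clean frame of Lemma 3. The string derived is then a power of $x$. Its exponent is a constant plus the sum of $K(2^e+1)\le2K2^e$ independent copies of $L_m$.

By Lemma 2(b) with $j=m$, we have $h_m(1-4^{-2^m})\ge1/2$. Property 4, applied to the sum, gives

$$p_G\ \ge\ 2^{-2(e+1)K2^e}\cdot4^{-2^m}\cdot2^{-2K2^e}\ \ge\ 2^{-4\cdot2^m},$$

because $(e+2)K2^e\le2^m$.

Now let $|w|\le2^{2^{m-c-5}}$. We show that, whatever the $K$ frames are, the conditional probability of $w$ is at most $2^{-8\cdot2^m}$. This suffices, since $m-c-5>2e$.

*Suppose that at least half of the frames are clean.* There are then at least $K2^e/2=2^{m-c-1}$ occurrences of $A$, and each must derive at most $|w|$ copies of $x$. By Lemma 2(a), each does so with probability at most $4\cdot2^{-2^{c+5}}\le2^{-2^{c+4}}$. These events are independent, and their joint probability is at most $2^{-2^{m+3}}$.

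*Suppose that more than half of the frames are not clean.* Together, the frames give a string $Au_1Au_2\cdots Au_j$. Let $v_1,\dots,v_q$ be those $u_i$ that are outside $x^\star$, so that $q\ge K/2$. The string derived is

$$x^{t_1}v_1\,x^{t_2}v_2\cdots x^{t_q}v_q,$$

followed by a positive power of $x$ when $u_j\in x^\star$. The $t_i$ are independent, and each is a constant plus a non-empty sum of copies of $L_m$.

We claim that $w$ determines $t_1,\dots,t_q$. Otherwise, consider the first index at which two solutions differ, and let $v$ be the corresponding $v_i$. We get $vy=x^dvy'$ with $d\ge1$, where $y$ and $y'$ are both empty or both start with $x$. The first case is excluded by the lengths. In the second, $vx\preceq x^dvx$, which implies that $vx$ is a prefix of $x^\omega$. This prefix ends with $b$, so $v\in x^\star$, a contradiction.

By Lemma 2(c), the conditional probability of $w$ is thus at most $(2^{-2^{k-2}})^{K/2}=2^{-2^{m+3}}$. ■

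## 5 Can the consensus string be any longer?

We now prove that both exponents are optimal.

### 5.1 Some length is always likely enough

**Lemma 4.** Let $V'$ be a closed set made of at most $d$ components. For $A\in V'$, $0<s\le1$ and $\Lambda\ge1$,

$$1-g_A(1-s)\le D^{4n}s^{2^{-d}}\qquad\text{and}\qquad Pr(|Y_A|\ge\Lambda)\le2D^{4n}\Lambda^{-2^{-d}}.$$

*Proof.* Put $u=\mathbf 1-g(1-s)$ and consider a component $\mathcal C$. Let $\mu$ be the maximum of $u$ on $\mathcal C$. Let $\eta\le1$ be the maximum of $s$ and of the $u_B$, for $B\notin\mathcal C$ reachable from $\mathcal C$. It is enough to prove $\mu\le D^{2n}\sqrt\eta$, as the first inequality then follows by induction on the components.

Let $\mathbf M_{\mathcal C}$ be the restriction of $\mathbf M$ to $\mathcal C$. For $A\in\mathcal C$, the equation $g=\Phi(1-s,g)$ gives

$$u_A\le2\eta+(\mathbf M_{\mathcal C}u)_A-\sum_{B,C\in\mathcal C}P(A\to BC)u_Bu_C.\tag{1}$$

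If $\mathcal C$ is not expansive, $\mathbf M_{\mathcal C}$ is substochastic. By Property 2, the rows of $\mathbf M_{\mathcal C}^n$ sum to at most $1-D^{-n}$. Iterating (1) gives $\mu\le2n\eta+(1-D^{-n})\mu$. Since $2n\le D^n$, we get $\mu\le D^{2n}\eta$.

If $\mathcal C$ is expansive, let $y$ be a left Perron vector of $\mathbf M_{\mathcal C}$ with largest entry 1. By Lemma 1, $y\mathbf M_{\mathcal C}\le y$. Whenever $B\in\mathcal C$ occurs in a rule of $A\in\mathcal C$, we have $y_B\ge y_A/D$ and $u_A\ge u_B/D$. So, on $\mathcal C$, all entries of $y$ are at least $D^{1-n}$ and all entries of $u$ are at least $D^{1-n}\mu$. Multiply (1) by $y_A$, sum over $A$, and keep the term of one fork. This gives $D^{-3n}\mu^2\le2n\eta$, hence $\mu\le D^{2n}\sqrt\eta$.

For the second inequality, take $s=1/\Lambda$ and note that $1-(1-s)^\ell\ge1/2$ when $\ell\ge\Lambda$. ■

**Lemma 5.** For every $A$ there is a length $\ell$ with $f_A(\ell)\ge D^{-10n2^{n/2}}$.

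*Proof.* Order the components so that rules lead only to the same or to earlier components. Let $V'$ be the union of the first $d=\lceil n/2\rceil$ of them, or all of $V$ if there are fewer. Then $V'$ is closed and $|V\setminus V'|\le n/2$.

Put $s=D^{-5n2^d}$, so that $s\ge D^{-8n2^{n/2}}$. By Lemma 4, $g_B(1-s)\ge1/2\ge1/D$ for all $B\in V'$. Also $1-s\ge1/D$. The derivation of Property 1 then shows that $g_A(1-s)\ge D^{-2\cdot2^{n/2}}$, and Property 4 concludes. ■

Over one letter, a length is a string. Lemmas 1 and 5 therefore give:

**Theorem 3.** Every consensus string of a PCFG over one letter has length at most $D^{21n2^{n/2}}$.

### 5.2 Periodic nonterminals

**Definition 2.** A nonterminal $A$ is *periodic* if $L(A)\subseteq x^\star x'$ for some primitive $x$ and some proper prefix $x'$ of $x$. We denote by $U$ the set of periodic nonterminals, and put $r=|U|$.

Given a primitive $x$, say that $y$ *fits at phase* $i$ (modulo $|x|$) if it occurs at position $i$ of $x^\omega$. A string of length at least $|x|$ fits at one phase at most.

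Up to rotating $x$, a nonterminal is periodic exactly when all its strings fit at a common phase and have congruent lengths modulo $|x|$. It follows that $U$ is closed. Note also that a periodic nonterminal has at most one string of each length.

We show that an expansive nonterminal that is not periodic cannot follow any fixed string closely.

**Lemma 6.** Let $\varphi$ be a morphism from $\Sigma^\star$ to a cancellative monoid. If $\varphi(Y_A)$ takes some value with probability greater than $1-D^{-n}/3$, then $\varphi$ is constant on $L(B)$ for every $B$ reachable from $A$.

*Proof.* By Property 3 and cancellation, each such $B$ has a value $c_B$ with $Pr(\varphi(Y_B)\ne c_B)<1/(3D)$. Conditionally on the first rule used, this probability is less than $1/3$.

For a rule $B\to a$, it follows that $c_B=\varphi(a)$. For a rule $B\to CE$, the three values $c_B,c_C,c_E$ are taken simultaneously with positive probability, so $c_B=c_Cc_E$. The claim follows by induction on derivation trees. ■

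**Lemma 7.** Let $\delta=D^{-5n}/12$. If $A\notin U$ lies in an expansive component, then $Pr(Y_A\preceq w)\le1-\delta$ for every string $w$.

*Proof.* Suppose that $Pr(Y_A\not\preceq w)<\delta$. We prove that $A$ is periodic.

From $A$, at most $3n$ rules produce two new occurrences of $A$. Condition on these rules and fix the yields of the other branches by averaging. We obtain strings $\alpha,\beta,\gamma$ such that, for independent copies $Y,Y'$ of $Y_A$,

$$Pr(\alpha Y\beta Y'\gamma\not\preceq w)<\delta D^{3n}.$$

The same holds with $Y$ and $Y'$ exchanged. Two prefixes of $w$ of the same length are equal, so

$$Pr(Y\beta Y'\ne Y'\beta Y)<\varepsilon,\qquad\text{where }\varepsilon=2\delta D^{3n}=D^{-2n}/6 .$$

Fix a value $y'$ of $Y'$ for which this bound still holds, and let $x$ be the primitive root of $y'\beta$. Except with probability less than $\varepsilon$, the string $Y\beta$ commutes with $y'\beta$, and so belongs to $x^\star$.

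This has two consequences for every $B$ reachable from $A$:

- by Lemma 6, all strings of $L(B)$ have the same length $\lambda_B$ modulo $|x|$;
- by Property 3, there is a phase $i_B$ at which $Y_B$ fits, except with probability less than $\varepsilon D^{n-1}$.

It remains to prove that *every* string of $L(B)$ fits at $i_B$. We use induction on its derivation tree. Conditionally on the first rule, the probability of not fitting is less than $\varepsilon D^n<1$. This settles the rules $B\to a$.

For a rule $B\to CE$, it shows that $Y_C$ fits at $i_B$ except with probability less than $\varepsilon D^n$. If $L(C)$ has only one string, that string fits at $i_B$.

Otherwise, Lemma 6 with the identity morphism shows that no string of $L(C)$ has probability greater than $1-D^{-n}/3$. But $Y_C$ fits at both $i_B$ and $i_C$ with probability greater than $1-2\varepsilon D^n=1-D^{-n}/3$. So two distinct strings of $L(C)$ fit at both phases. Their lengths are distinct and congruent, so one is longer than $x$, and $i_B=i_C$. By the induction hypothesis, the yield of the left subtree fits at $i_B$.

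The same argument, applied to $E$ and the phase $i_B+\lambda_C$, handles the right subtree. ■

### 5.3 Counting the pieces

A *piece* of a derivation tree is either a maximal subtree whose root is labelled in $U$, or a node labelled outside $U$ that uses a rule $A\to a$. The yields of the pieces partition the string derived.

**Lemma 8.** There is an integer $N$, with $3D^n\le N\le D^{O(n^2)}$, such that for every $w$ the derivation trees of $w$ with more than $N$ pieces have total probability at most $p_G/2$.

*Proof.* We bound the number of forks, then the lengths of the chains.

Let $F$ count the nodes labelled outside $U$ that use a fork. Put

$$q_A=\sup_wPr(Y_A\preceq w),\qquad v_A=1-q_A,\qquad\theta=1+\delta^2/4 .$$

Since $q_A\le t_A+\sum P(A\to BC)q_Bq_C$, we have

$$v_A\ge\sum_{B,C}P(A\to BC)(1-q_Bq_C).\tag{2}$$

We claim that, for all $A$, $w$ and $h$, a random tree rooted at $A$ satisfies

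$$\mathbb E\big[(\theta^F-1)\,\mathbf 1\{Y_A\preceq w,\ \text{height}\le h\}\big]\le v_A/2.\tag{3}$$

We use induction on $h$. Rules $A\to a$ contribute nothing. For a rule $A\to BC$, let $F_1$ and $F_2$ be the counts of the two subtrees, and write

$$\theta^{F_1+F_2}-1=(\theta^{F_1}-1)+(\theta^{F_2}-1)+(\theta^{F_1}-1)(\theta^{F_2}-1).$$

Given the left subtree, the right one must yield a prefix of what remains of $w$. On the event in (3), the expectation of this expression is therefore at most

$$\frac{v_Bq_C}2+\frac{q_Bv_C}2+\frac{v_Bv_C}4=\frac{1-q_Bq_C}2-\frac{v_Bv_C}4 .$$

If the root is counted in $F$, there is an extra term $(\theta-1)\theta^{F_1+F_2}$. It contributes at most $(\theta-1)(q_B+v_B/2)(q_C+v_C/2)\le\delta^2/4$. In that case $B$ and $C$ lie in an expansive component outside $U$, so $\delta^2/4\le v_Bv_C/4$ by Lemma 7.

Each rule thus contributes at most $(1-q_Bq_C)/2$, and (2) gives (3). Letting $h\to\infty$, and using $q_S+v_S/2\le1$, we obtain for every $K$

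$$Pr(Y_S=w,\ F\ge K)\le\theta^{-K}.\tag{4}$$

Take $K=\lceil D^{cn}\rceil$ for a large absolute constant $c$, and let $N=(3K)^{n+1}$. The nodes labelled outside $U$ are partitioned into maximal chains. Generate these chains one at a time, treating the components from the top down. By Property 2, the probability that one of the first $N$ chains has more than $K$ nodes is at most

$$N(1-D^{-n})^{\lfloor K/n\rfloor}.\tag{5}$$

For $c$ large enough, the bounds (4) and (5) are both at most $D^{-2^n}/4\le p_G/4$.

Suppose now that $F<K$ and that each of the first $N$ chains has at most $K$ nodes. Let $N_i$ count the nodes in the first $i$ components outside $U$. We show by induction that $N_i+K\le K(3K)^i$.

A chain starts at the root, at a child of a fork, or at a child of a node of an earlier component. So component $i$ has at most $2(N_{i-1}+K)$ chains. The first $i$ components then have at most $3(N_{i-1}+K)\le N$ chains, and all of these have at most $K$ nodes. Hence $N_i+K\le(1+2K)(N_{i-1}+K)$, as required.

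Fewer than $N$ nodes are thus labelled outside $U$, and there are at most $N$ pieces. ■

### 5.4 Shortening a periodic run

**Lemma 9.** Every consensus string $w$ has length $D^{O(n^22^r)}$.

*Proof.* Let $N$ be as in Lemma 8, and put

$$\tau=\frac1{2N},\qquad\Lambda=\big\lceil(4ND^{4n})^{2^r}\big\rceil .$$

By Lemma 4, $Pr(|Y_B|\ge\Lambda)\le\tau\le D^{-n}/6$ for all $B\in U$. For each such $B$, fix a primitive string $x_B$ as in Definition 2.

If $L(B)$ has a string of length at least $\Lambda$, then $|x_B|<\Lambda$. Indeed, $L(B)$ also has a shorter string, so by Lemma 6 none of its strings has probability greater than $1-D^{-n}/3$. It therefore has two strings shorter than $\Lambda$, and their lengths differ by a multiple of $|x_B|$.

We may suppose that $|w|>4N^2\Lambda$. Call a derivation tree of $w$ *good* if it has at most $N$ pieces. The good trees have total probability at least $p_G/2$.

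Take one good tree. It has a piece of length at least $|w|/N$, with root $B_0\in U$. Put $x=x_{B_0}$ and extend the positions of this piece to a maximal interval $I$ of $w$ with period $|x|$. Its length $R$ satisfies $R\ge|w|/N>4N\Lambda$.

In any good tree, call a piece *long* if it has at least $2\Lambda$ positions in $I$. If $B$ is its root, the overlap has periods $|x|$ and $|x_B|$, both less than $\Lambda$. By Fine and Wilf's theorem and primitivity, $|x_B|=|x|$. The maximality of $I$ then forces the piece to lie inside $I$.

The *pattern* of a good tree is obtained by leaving the roots of its long pieces unexpanded. We call these roots *holes*. The weight $\mathrm{wt}(\pi)$ of a pattern $\pi$ is the product of the probabilities of its rules. We compare two ways of filling a pattern with $k$ holes, where $1\le k\le N$.

*Filling it to obtain $w$.* The $k$ long pieces have a total length that is prescribed by $\pi$ and is at least $R-2N\Lambda\ge R/2$. One of them has length at least $R/(2N)$. Choose which one, and reveal the others first. Each of those must have length at least $\Lambda$, and the length of the chosen one is then determined. By Lemma 1, the good trees with pattern $\pi$ have total probability at most

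$$\mathrm{wt}(\pi)\,k\,\tau^{k-1}\sigma,\qquad\text{where }\sigma=\sqrt{2^{n+1}N/R}.\tag{6}$$

*Filling it with short strings.* Fill each hole with any tree whose yield is shorter than $\Lambda$. The resulting trees have total probability at least $\mathrm{wt}(\pi)(1-\tau)^k\ge\mathrm{wt}(\pi)/2$.

The yield of such a tree is obtained from $w$ by deleting, inside $I$, factors whose lengths are multiples of $|x|$. This replaces the content of $I$ by one of its prefixes, and that prefix is shorter than $2N\Lambda$. So, over all patterns, at most $2N\Lambda$ different strings arise, and each has probability at most $p_G$.

A resulting tree still has at most $N$ pieces, so it comes from at most $\binom Nk$ patterns with $k$ holes. Therefore

$$\sum_{\pi\text{ with }k\text{ holes}}\mathrm{wt}(\pi)\le4N\Lambda\binom Nk\,p_G.\tag{7}$$

Combining (6) and (7),

$$\frac{p_G}2\le4N\Lambda\sigma p_G\sum_kk\binom Nk\tau^{k-1}=4N^2\Lambda\sigma p_G(1+\tau)^{N-1}\le8N^2\Lambda\sigma p_G .$$

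Hence $R\le2^{n+9}N^5\Lambda^2$, and $|w|\le NR\le D^{O(n^22^r)}$. ■

**Theorem 4.** Over any alphabet, every consensus string of a PCFG has length $D^{O(n^22^{2n/3})}$.

*Proof.* If $r\le2n/3$, this is Lemma 9.

Otherwise, apply Lemma 5 to the grammar restricted to the closed set $U$. A periodic nonterminal has at most one string of each length, so each $B\in U$ has a string of probability at least $D^{-10n2^{r/2}}$. Property 1 with $V'=U$ gives

$$p_G\ge D^{-2^{n-r}(1+10n2^{r/2})}\ge D^{-11n2^{n-r/2}}.$$

Since $n-r/2<2n/3$, Lemma 1 concludes. ■

With $D=2$, Theorems 1 to 4 give the two values of $\log\log\ell$ announced in Section 1. The upper bounds keep the same form for $D\le2^{\mathrm{poly}(n)}$.

## 6 Grammars of finite expected length

The grammars of Section 4 have infinite expected length. We now suppose that the expected length from every nonterminal is finite.

### 6.1 Bounding the length

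**Lemma 10.** Suppose that the expected number $\nu_A$ of nodes in a derivation from $A$ is at most $\nu$, for all $A$. Then every consensus string has length at most $16\nu^2\ln(2/p_G)$.

*Proof.* Put $c=1/(2\nu^2)$, $\theta=1+c/4$ and $x_A=1+c\nu_A\le2$. Since $\nu_A=1+\sum P(A\to BC)(\nu_B+\nu_C)$,

$$\theta\,\Phi_A(1,x)\le\theta\big(1+c(\nu_A-1)+c^2\nu^2\big)=\theta(x_A-c/2)\le x_A .$$

By induction on the height, the expectation of $\theta^{\text{number of nodes}}$ is at most $x_A$. Hence $Pr_S(w)\le2\theta^{-|w|}$, and $\ln\theta\ge1/(16\nu^2)$. ■

The $\nu_A$ solve the non-singular linear system $(I-\mathbf M)(\nu_A)_A=\mathbf 1$. With rational probabilities, they are therefore at most exponential in the encoding size $|G|$. By Property 1, the consensus strings then have length at most $2^{\mathrm{poly}(|G|)}$.

### 6.2 The problem remains intractable

The reduction below uses Krentel's lexicographic argument [10] and Hartmanis's encoding of computations by context-free languages [8]. It also uses a mixture of distributions to count satisfied constraints, as in [5, 12]. The additional point is a padding that removes all strings of the wrong length from the competition.

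**Theorem 5.** CL is $\mathrm{EXP}^{\mathrm{NP}}$-complete for PCFGs of finite expected length. It is hard even when the consensus string is unique.

*Proof.* For membership, let $b=2^{\mathrm{poly}(|G|)}$ bound the length of the consensus strings, and let $\Delta$ be a common denominator of the rule probabilities. The probability of a string of length at most $b$ is a multiple of $\Delta^{-2b}$, and the inside algorithm computes it in exponential time. Binary search with an NP oracle finds $p_G$, and one more query answers the question.

For hardness, fix a machine running in exponential time with a SAT oracle, and let $z$ be its input.

*Certificates.* A certificate is a binary string of a fixed exponential length. It first lists claimed answers to the successive queries, with 1 for yes. It then gives a satisfying assignment for each claimed yes.

A deterministic one-tape machine $Z$ simulates the oracle machine, under a clock, with the claimed answers. It halts in state **bad** if an assignment fails, and otherwise in state **yes** or **no**, according to the outcome.

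The lexicographically largest certificate that is not bad claims the true answers. Indeed, its first false claim could only be a no in place of a yes, and a truthful certificate would then be larger.

*Histories.* Choose an even $Q=2^{\mathrm{poly}(|z|)}$ exceeding the time and the space used by $Z$. Write configurations as strings of length $Q$, with the state as a letter, and let halting configurations repeat. The history of a certificate is

$$C_1\#C_2^R\#C_3\#\cdots C_Q^R\#,$$

where $C^R$ is the reversal of $C$. It has length $N=Q(Q+1)$, over an alphabet $\Gamma$ containing 0 and 1.

Within $\Gamma^N$, the histories of certificates that are not bad form the intersection of three languages:

- $L_1$ requires each $C_{2i}$ to be the successor of $C_{2i-1}$, of the same length;
- $L_2$ requires the same of $C_{2i+1}$ and $C_{2i}$, and requires the last block to contain **yes** or **no**;
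- $L_3$ requires the first block to be the initial configuration for $z$ and some certificate.

The first two are fixed deterministic context-free languages, so they have unambiguous grammars. By repeated doubling, $L_3$ has an unambiguous grammar of polynomial size. We take all three in Chomsky normal form.

*Weights.* For $w\in\Gamma^N$, let $\mathrm{val}(w)<2^N$ be the number obtained by reading the letter 1 as the binary digit 1 and every other letter as 0. This orders the histories as their certificates are ordered. Hence

$$H(w)=2^N\,|\{i:w\in L_i\}|+\mathrm{val}(w)$$

has a unique maximum on $\Gamma^N$, at the history $w^*$ of the largest certificate that is not bad.

The function $H$ is computed by a grammar in normal form with positive integer weights. For the first term, give weight 2 to the terminal rules of the three grammars and weight 1 to their other rules. For the second, use a right-linear grammar, put in normal form, which selects one occurrence of 1 and gives weight 2 to each later letter. A new start symbol $S_H$ receives the binary rules of the four start symbols.

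Multiply all weights by $\rho$, the inverse of four times their sum. Give the remaining probability of each nonterminal to a rule producing a new letter $\bot$. A node now has at most $1/2$ child nodes in expectation, so we have a PCFG of finite expected length. It gives each $w\in\Gamma^N$ the probability $\rho^{2N-1}H(w)$.

*Padding.* Let $N'=N|\Gamma|$, so that $2^{-N'}<|\Gamma|^{-N}$. The final grammar chooses, with probability $1/2$ each, between

- a uniform string of $\Gamma^N$, followed by $0^{N'}$;
- a string derived from $S_H$, followed by a uniform string of $\{0,1\}^{N'}$.

By repeated doubling, this grammar has polynomial size. For $w\in\Gamma^N$,

$$Pr_S(w0^{N'})=\tfrac12\Big(|\Gamma|^{-N}+2^{-N'}\rho^{2N-1}H(w)\Big),$$

while every other string has probability at most $\frac12\,2^{-N'}$. The unique consensus string is thus $w^*0^{N'}$. It contains the letter **yes** exactly when the oracle machine accepts $z$. ■

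By the time hierarchy theorem, CL has no polynomial-time algorithm.

On the other hand, MPS is in EXP. For $p>0$, Lemma 1 supplies the length bound $2^n/p^2$ to Algorithm 3 of [3], which runs in time polynomial in $|G|$, this bound and $1/p$, using the prefix probabilities of [9]. So CL has no polynomial-time Turing reduction to MPS unless $\mathrm{EXP}=\mathrm{EXP}^{\mathrm{NP}}$. For grammars, this gives a precise form to the remark in [3] that the consensus problem does not reduce simply to the threshold problem.

## 7 Conclusion

For consistent grammars in Chomsky normal form with $n$ nonterminals, we have established the following:

1. With probabilities $1/2$ or $1$ and at least two letters, the longest consensus string has length $2^{2^{2n/3\pm O(\log n)}}$. A length bound that is safe for all these grammars must be that large, and so must the worst-case running time of any algorithm that prints the string.
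2. Over one letter, the exponent $2n/3$ becomes $n/2$.
3. With rational probabilities and finite expected length, the consensus string is at most exponentially long, and deciding whether it contains a given letter is $\mathrm{EXP}^{\mathrm{NP}}$-complete.

Two questions remain. Our bounds on the logarithm of the length differ by factors polynomial in $n$, which we have not tried to remove. When the expected length is infinite, we have only proved that CL is $\mathrm{EXP}^{\mathrm{NP}}$-hard, and we do not know whether the much longer strings of Section 4 make it harder.
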